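# Recursive Optimization without Concavity: Convergence Rates and Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Value iteration on a recursive contracting problem has to find an endogenous state space. This paper determines how fast it converges when neither concavity nor interiority is assumed. Shocks are finite, actions and states lie in compact sets, forward-looking states are discounted, and constraints are Lipschitz in the states. One parameter shifts all constraints that involve states. For almost every value of it, with $n\ge2$ forward-looking states and no backward-looking ones, $T$ steps of the dual iteration for contracts with public lotteries leave an error $O(T^{-2/(n-1)})$. The primal iteration for deterministic contracts leaves an error $O(T^{-1/(n-1)})$, up to logarithms. Both exponents, and their counterparts with backward-looking states, are best possible. When the only state is a single promise, the dual iteration converges geometrically for almost every parameter value.

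JEL codes: C61, C63, C73, D86.

Keywords: Dynamic Contracts, Duality, Value Iteration, Self-Generation.

## 1 Introduction

In a recursive contracting problem, the set of promises that can be kept is not known in advance. The usual procedure starts from a set that is too large and repeatedly deletes states that cannot be supported by those that remain. The procedure converges, but discounting does not control its speed. A promise may look sustainable for a very long time and then fail, and its deletion can change the value at date zero by a large amount.

Messner, Pavoni and Sleet (2013), henceforth MPS, address this difficulty by passing to the dual. Given suitable bounding functions, their inf-sup Bellman operator is a contraction. It solves the original problem only if there is no duality gap, and their conditions on primitives for this require concavity. Indivisibilities, discrete effort and default values that depend on capital can all destroy concavity. One must then use the primal iteration, which computes deterministic contracts, or a dual iteration with the supremum and infimum reversed, which computes contracts with public lotteries. I know of no general rate of convergence for either.

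This paper supplies the rates. It assumes finitely many shocks, compactness, discounting and Lipschitz constraints. A parameter $b$ relaxes every constraint that involves a state variable. In a limited commitment problem, it lowers the outside options. The first two rows below give the error after $T$ iterations for almost every $b$, when there are $n\ge2$ promises and no backward-looking states.

| Iteration | Problem solved | Error |
|---|---|---|
| Primal | Deterministic contracts | $T^{-1/(n-1)}$, up to logarithms |
| Dual, sup-inf | Contracts with public lotteries | $T^{-2/(n-1)}$ |
| Dual, inf-sup (MPS) | A relaxation of both | Geometric, given bounding functions |

With one promise, the second iteration is geometric for almost every $b$. Each backward-looking state adds one to the reciprocal of the exponent, at the cost of a logarithmic factor. A weaker statement holds at every $b$: the computed value lies between the true values at $b$ and at a nearby parameter, up to a geometric remainder.

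None of the almost-everywhere exponents can be improved. There are problems without shocks and with affine primitives, non-concave only because the action set is not convex, that attain them on a whole interval of $b$. For the primal iteration, geometric convergence can fail on an interval even with finitely many actions. So the geometric rate of MPS does not extend to the iterations that solve non-concave problems, even after discarding a null set of parameters.

The proof compares the progress of the iteration with the comparative statics of the true state space. A step that deletes little shows that the current set is almost self-generating, and hence close to feasible after a small relaxation. A step that deletes much uses up a definite amount of volume. Once accuracy $\eta$ has been reached, the only volume that matters lies between the true state spaces at $b$ and $b+\eta$. These spaces are nested, so that volume is typically of order $\eta$. Lotteries improve the exponent because a deletion from a convex set takes a whole cap out of its neighborhood.

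Section 2 sets out the problem and Section 3 gives examples. Section 4 defines the two iterations. Section 5 contains the rates and Section 6 shows that they are sharp. Section 7 treats error bounds and numerical approximation.

**Literature** The primal iteration is that of Abreu, Pearce and Stacchetti (1990). Judd, Yeltekin and Conklin (2003) compute inner and outer approximations of its convexified version. Multipliers as state variables go back to Marcet and Marimon (2019). Bloise and Siconolfi (2022) and Shen, Kübler and Zhou (2025) connect sup-inf equations with public lotteries. The latter also show that the inf-sup equation allows lotteries whose constraints hold only on average.

Several ingredients are borrowed. Reading an approximate solution as an exact solution of a nearby problem is backward error analysis, used for dynamic economies by Kubler and Schmedders (2005). Rungger and Tabuada (2017) obtain invariant sets for linear control systems from a stopping rule like that of Section 7. The exponent $(n-1)/2$ is familiar from the approximation of convex bodies (Dudley, 1974). Obtaining estimates from the differentiability of a monotone function of a parameter is the device of Struwe (1988). The new steps are the bound on iteration time in terms of the growth of the true state space (Lemma 4) and the matching examples.

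## 2 Decision Maker's Problem

The setting is the augmented primal problem of MPS, with the laws of motion for backward-looking states listed among the constraints.

**Shocks, Actions and States** Shocks belong to a finite set $\mathcal S$. After shock $s$, an action is chosen from a non-empty compact set $\mathcal A(s)$. There are three kinds of variable:

- backward-looking states $k$, in a compact set $\mathcal K\subset\mathbb R^{n_k}$, with $n_k\ge0$;
- forward-looking states or "promises" $v$, in a compact convex set $\mathcal V\subset\mathbb R^{n_v}$, with $n_v\ge1$;
- a payoff $u$ that enters no constraint, in a compact interval $\mathcal U$.

Write $x=(k,v)\in\mathcal X$ and $z=(x,u)\in\mathcal Z$. A prime denotes a list of continuation values, one for each next shock. The maximum norm is denoted $|\cdot|$.

**Constraints** Promises and payoffs satisfy
$$v=G^v(s,a,v'),\qquad u=G^u(s,a,v',u'),\tag{1}$$
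where $G=(G^v,G^u)$ takes values in $\mathcal V\times\mathcal U$. The remaining constraints are
$$H(s,k,a,x')\ge -b,\tag{2}$$
where $H$ has finitely many components and the scalar $b$ applies to each. They include the incentive constraints and the law of motion for $k$. Restrictions on current actions alone can be placed in $\mathcal A(s)$, where $b$ does not affect them.

**Objective and Problem** At date zero the decision-maker chooses $a$ from a compact set $\mathcal A_0$, together with $z'$, subject to $H_0(a,x')\ge-b$. She receives $F(a,z')$. The initial shock and initial capital are absorbed into these functions.

A *deterministic plan* specifies an action and a state after every later history, subject to (1) and (2). A *plan with lotteries* may, after each shock, replace the state by a finitely supported public lottery over states with the same $k$ and with mean $(v,u)$. Conditions (1) and (2) must then hold after every outcome. For either class of plans, $P(b)$ denotes the supremum of $F$, with $\sup\emptyset=-\infty$.

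The following assumption is maintained throughout.

**Assumption 1.** *$G$, $H$, $H_0$ and $F$ are continuous. There are $\delta\in(0,1)$ and $L>0$ such that, for each shock and action:*

*(i) $G^v$ is $\delta$-Lipschitz in $v'$, and $G^u$ is $\delta$-Lipschitz in $(v',u')$;*

*(ii) $H$ is $L$-Lipschitz in $(k,x')$, $H_0$ is $L$-Lipschitz in $x'$, and $F$ is $L$-Lipschitz in $z'$.*

If $G^u$ discounts $u'$ and is merely Lipschitz in $v'$, its part of (i) can be arranged by changing the units of $u$.

## 3 Examples

**Example 1** (*Limited commitment with Epstein-Zin preferences*). Take the first example of MPS with $n$ agents and any compact set of current allocations. Raising their utilities to the power $\sigma\in(0,1)$ gives
$$v^i=\big(f^i(a)+\beta\,(\mathbb E_s v^{i\prime})^{1/\sigma}\big)^{\sigma},\qquad f^i\ge0 .$$
The derivative with respect to $\mathbb E_sv^{i\prime}$ is at most $\beta^\sigma$, so (i) holds. The constraints require the right side to be at least $w^i(s)-b$. Goods may be indivisible. Here $n_k=0$ and $n_v=n$. □

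**Example 2** (*Default with capital accumulation*). Let $u$ be a lender's payoff and $v=f(a^1)+\delta\mathbb E_sv'$ a borrower's. The constraints are
$$f(a^1)+\delta\mathbb E_sv'-w(k,s)\ge-b,\qquad \gamma(k,s)-a^0-a^1-k'(s')\ge-b .$$
Output $\gamma$ and the default value $w$ may be any Lipschitz functions of capital. Raising $b$ lowers the default value and raises the endowment. Here $n_k=n_v=1$. □

**Example 3** (*Hidden effort*). An action consists of a wage and one of finitely many effort levels. The promise is $v=f(a)+\delta\sum_{s'}Q(s'|s,a)v'(s')$. Each deviation gives one constraint, and $b$ is a cost of deviating. Here $n_k=0$ and $n_v=1$. □

## 4 Primal and Dual Iterations

A *family* $Y$ assigns a compact, possibly empty, set $Y(s)\subset\mathcal Z$ to each shock. Inclusions between families are understood shock by shock. The primal operator is
$$\mathbf B^P_b(Y)(s)=\big\{(k,G(s,a,v',u')):\ k\in\mathcal K,\ a\in\mathcal A(s),\ z'(s')\in Y(s')\ \forall s',\ H(s,k,a,x')\ge-b\big\}.$$
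The dual operator $\mathbf B^D_b$ takes the convex hull of this set in $(v,u)$, separately for each $k$.

Let $\mathbf B_b$ stand for either operator. Define
$$Z_0(b)\equiv\mathcal Z,\qquad Z_{T+1}(b)=\mathbf B_b(Z_T(b)),\qquad Z^*(b)=\bigcap_TZ_T(b).$$
Let $X_T(b)$ and $X^*(b)$ be the projections onto $\mathcal X$. Thus $X^*(b)$ is the endogenous state space. Let $P_T(b)$ be the value of the date-zero problem when continuations are drawn from $Z_T(b)$.

**Proposition 1.** *$Z^*(b)$ is the largest fixed point of $\mathbf B_b$ and is non-decreasing in $b$. Moreover $P_T(b)\downarrow P(b)$, where $P$ refers to deterministic plans for $\mathbf B^P_b$ and to plans with lotteries for $\mathbf B^D_b$.*

*Proof.* See Appendix A. □

The next result explains the name of the second operator. For a family whose sections at each $k$ are convex, put $D(s,k,y)=\sup\{y\cdot(v,u):(k,v,u)\in Y(s)\}$.

**Proposition 2.** *On such families, $\mathbf B^D_b$ replaces $D(s,k,y)$ with*
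$$\sup_{a,\,z'}\ \inf_{q\ge0,\,y'}\ y\cdot G+q\cdot(H+b)+\sum_{s'}\Big\{D(s',k'(s'),y'(s'))-y'(s')\cdot(v',u')(s')\Big\}.\tag{3}$$

*Proof.* The infimum equals $y\cdot G$ if (2) holds and each $z'(s')$ lies in $Y(s')$. Otherwise it equals $-\infty$, by the separating hyperplane theorem. □

When $n_k=0$, exchanging the two operations in (3) gives the MPS operator, up to a rescaling of co-states.

## 5 Rates of Convergence

The rates depend on the *effective dimension*
$$d=\begin{cases}n_k+n_v-1&\text{for the primal iteration,}\\[2pt] n_k+\dfrac{n_v-1}{2}&\text{for the dual iteration.}\end{cases}$$
The payoff $u$ is not counted, and the number of shocks affects only constants. The first result holds at every parameter value.

**Theorem 1.** *Let Assumption 1 hold. For either iteration there is a constant $C$ such that, for all $b$ and all $T\ge1$,*
$$P(b)\le P_T(b)\le P\big(b+CT^{-1/(d+1)}\big)+C\delta^{T/2}.$$

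*Proof.* See Appendix B. □

This does not give a rate for $P_T(b)-P(b)$ at every $b$, and no common polynomial rate exists. Take one shock, $a,v\in[0,1]$, $G^v=F=a$ and $H=H_0=v'-a-a^p$, with $p>1$. Then $X_T(0)=[0,x_T]$, where $x_0=1$ and $x_{T+1}+x_{T+1}^p=x_T$. The error at $b=0$ is $x_{T+1}$, which is of order $T^{-1/(p-1)}$, and $p$ is arbitrary.

Such parameter values are exceptional. The main result also gains a full dimension over Theorem 1.

**Theorem 2.** *Let Assumption 1 hold. The following statements hold for Lebesgue almost every $b$ with $P(b)>-\infty$. Constants may depend on $b$.*

*(i) For the dual iteration with $n_k=0$,*
$$P_T(b)-P(b)=\begin{cases}O\big(T^{-2/(n_v-1)}\big)&\text{if }n_v\ge2,\\ O(e^{-cT})\text{ for some }c>0&\text{if }n_v=1.\end{cases}$$
*The same bounds hold for the volume of $X_T(b)(s)\setminus X^*(b)(s)$.*

*(ii) For either iteration and any $n_k$,*
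$$P_T(b)-P(b)=\begin{cases}O\big((\log^2T/T)^{1/d}\big)&\text{if }d>0,\\ O\big(e^{-cT/\log^2T}\big)\text{ for some }c>0&\text{if }d=0.\end{cases}$$

*Proof.* See Appendix B. □

With lotteries, the error is therefore $O(T^{-2})$ in Example 1 with two agents and geometric in Example 3. In Example 2 it is $O(\log^2T/T)$ with or without lotteries. Each statement holds for almost every $b$.

**Remark 1.** One may give each constraint its own shift. Apply Theorem 2 on every line parallel to $(1,\dots,1)$. Since $P_T$ and $P$ are upper semicontinuous in the shifts, Fubini's theorem gives the same rates for values at almost every vector of shifts.

## 6 Slow Convergence

**Theorem 3.** *Fix one of the two iterations, dimensions $n_k\ge0$ and $n_v\ge1$ with $d>0$, a number $\delta\in(0,1)$, and a positive sequence $\omega_T\to0$. There is a problem satisfying Assumption 1, with one shock, $G^v=f(a)+\delta v'$, and $f$, $H$, $H_0$ and $F$ affine, with the following properties. For some $c>0$ and every $b\in(0,1)$, $P(b)=b$ and*

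*(i) $P_T(b)-P(b)\ge c\,(T\log^2T)^{-1/d}$ for all $T\ge2$;*

*(ii) $P_T(b)-P(b)\ge\omega_TT^{-1/d}$ for infinitely many $T$.*

*Proof.* See Appendix C. □

The exponent $1/d$ is thus exact. In Theorem 2(i), no fixed sequence that is $o(T^{-2/(n_v-1)})$ can replace the polynomial bound.

The construction resembles a collection of Ponzi schemes. At each scale $\eta$ there are promises that yield about $\eta$ more than anything sustainable. Each can be supported only by moving to the next site on a finite list, and the last site offers no support. There is room for about $\eta^{-d}$ sites that cannot substitute for one another. The iteration unravels the list one site at a time.

The action set in Theorem 3 is compact but infinite. For deterministic contracts, slow convergence does not depend on this.

**Proposition 3.** *There is a problem satisfying Assumption 1 with two shocks, finitely many actions, $n_k=0$, $n_v=3$, and primitives affine in the promises, whose primal iteration satisfies*
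$$P_T(b)-P(b)\ge\frac1{2T+2}\qquad\text{for all }T\text{ and all }b\in(0,1).$$

*Proof.* See Appendix C. □

## 7 Numerical Implementation

**Ex Post Check** A contraction comes with computable error bounds. These remain available here, if one also iterates on a slightly tighter problem. Write $Y\subset\tilde Y+r$ if every point of each $Y(s)$ is within $r$ of a point of $\tilde Y(s)$.

**Proposition 4.** *Let $\varepsilon>0$. If $Z_T(b-\varepsilon)\subset Z_{T+1}(b-\varepsilon)+(1-\delta)\varepsilon/L$, then*
$$P_T(b-\varepsilon)-\varepsilon\le P(b)\le P_T(b).$$
*The hypothesis holds for all sufficiently large $T$.*

*Proof.* See Appendix D. □

The width of this bracket tends to $P(b)-P(b-\varepsilon)+\varepsilon$. This is $O(\varepsilon)$ at almost every feasible $b$.

**Function Approximation** In practice each step is approximated from outside, as in Judd, Yeltekin and Conklin (2003) and Section 9 of MPS. Suppose families satisfy $\tilde Z_0\equiv\mathcal Z$ and $\mathbf B_b(\tilde Z_t)\subset\tilde Z_{t+1}\subset\mathbf B_b(\tilde Z_t)+r$. Let $\tilde P_T(b)$ be the resulting value.

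**Proposition 5.** *With $\varepsilon=Lr/(1-\delta)$, one has $P(b)\le\tilde P_T(b)\le P_T(b+\varepsilon)+\varepsilon$. For the dual iteration with $n_k=0$ and $n_v\ge2$, and almost every $b$ with $P(b)>-\infty$, there is a constant $C_b$ such that*
$$\tilde P_T(b)-P(b)\le C_b\big(T^{-2/(n_v-1)}+r\big)\qquad\text{for all }T\ge1,\ r\ge0 .$$

*Proof.* See Appendix D. □

## 8 Conclusion

Under compactness, discounting and Lipschitz constraints, the iterations that solve non-concave recursive problems with finitely many shocks have a convergence rate for almost every level of the constraints. Its worst-case exponent is determined by the numbers of backward and forward-looking states and by whether lotteries are allowed. Two questions are left open. One is the exact logarithmic factor in Theorem 2(ii). The other is whether the dual iteration is geometric for almost every $b$ when actions are finite and primitives are affine.

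# Appendix

## A Proofs for Section 4

*Proof of Proposition 1.* The operator is monotone in $Y$ and in $b$. By Carathéodory's theorem, each point of $\mathbf B^D_b(Y)(s)$ is an average of at most $n_v+2$ points of $\mathbf B^P_b(Y)(s)$ with the same $k$. Hence both operators preserve compactness.

Since $Z_1\subset Z_0$, the iterates decrease and $\mathbf B_b(Z^*)\subset Z^*$. Conversely, a point of $Z^*$ is generated from each $Z_T$ by at most $n_v+2$ actions, continuations and weights. A convergent subsequence generates it from $Z^*$. So $Z^*$ is a fixed point. By monotonicity it contains every other fixed point and is non-decreasing in $b$.

By induction, the states of any plan lie in every $Z_T$. The fixed point property builds a plan from any point of $Z^*$. Thus $P(b)$ is the date-zero value with continuations in $Z^*(b)$. Compactness gives $P_T(b)\downarrow P(b)$. □

## B Proofs for Section 5

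Because $u'$ enters neither $G^v$ nor $H$, the operator also acts on families in $\mathcal X$. There $X_{T+1}(b)=\mathbf B_b(X_T(b))$, and $X^*(b)=\bigcap_TX_T(b)$ is a fixed point.

For families in $\mathcal Z$, write $Y\subset\tilde Y+(\rho,\tau)$ if each point of $Y(s)$ has a counterpart in $\tilde Y(s)$ within $\rho$ in $x$ and within $\tau$ in $u$. The letter $C$ denotes constants that depend only on primitives.

**Lemma 1.** *If $Y\subset\tilde Y+(\rho,\tau)$ with $\rho\le\tau$, then $\mathbf B_b(Y)\subset\mathbf B_{b+L\rho}(\tilde Y)+(\delta\rho,\delta\tau)$. The same holds for families in $\mathcal X$, with $\tau$ omitted.*

*Proof.* Keep $k$ and $a$, and replace each continuation by its counterpart. The constraints move by at most $L\rho$, the promise by at most $\delta\rho$, and the payoff by at most $\delta\tau$. Since $k$ is unchanged, these bounds survive averaging at fixed $k$. □

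**Lemma 2.** *If a family in $\mathcal X$ satisfies $Y\subset\mathbf B_b(Y)+r$, then $Y\subset X^*(b+L\rho)+\rho$, where $\rho=r/(1-\delta)$. The same holds in $\mathcal Z$, with $Z^*$ in place of $X^*$.*

*Proof.* The inclusion $Y\subset X_T(b+L\rho)+\rho$ holds for $T=0$. If it holds for $T$, Lemma 1 gives
$$Y\subset\mathbf B_b(Y)+r\subset X_{T+1}(b+L\rho)+(\delta\rho+r),$$
and $\delta\rho+r=\rho$. Let $T\to\infty$ and use compactness. The argument in $\mathcal Z$ is identical. □

Let $\bar H$ bound $|H|$ and $|H_0|$. If $b<-\bar H$, all values are $-\infty$, so assume $b\ge-\bar H$. Fix
$$\alpha=\frac1{4L},\qquad \eta_0=\max\Big\{1,\,2\bar H,\,\frac{\operatorname{diam}\mathcal X}{\alpha}\Big\},\qquad r(\eta)=\frac{(1-\delta)\alpha\eta}{4},$$
and an integer $m_0\ge1$ with $\delta^{m_0}\le1/4$.

The next lemma measures the size of a family in such a way that a step which barely reduces size is almost self-generating.

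**Lemma 3.** *For each $\eta\in(0,\eta_0]$ there is a function $\Phi_\eta$ on families in $\mathcal X$, monotone under inclusion, with $0\le\Phi_\eta\le C\eta^{-(d+1)}$ and the following property. If $Y^+=\mathbf B_b(Y)\subset Y$ and $\Phi_\eta(Y)-\Phi_\eta(Y^+)<1$, then*
$$Y\subset\mathbf B_{b+Lr}(Y)+r,\qquad r=r(\eta).\tag{4}$$
*For the dual iteration with $n_k=0$, one can take $\Phi_\eta=\eta^{-(d+1)}\Phi$, with $\Phi$ independent of $\eta$.*

*Proof.* *Primal iteration.* Cover $\mathcal X$ by at most $Cr^{-n_k-n_v}$ sets of diameter at most $r$. Let $\Phi_\eta(Y)$ count the pairs consisting of a shock $s$ and a covering set that meets $Y(s)$. If the count does not fall, $Y$ and $Y^+$ meet the same sets. Then $Y\subset Y^++r$, which implies (4).

*Dual iteration.* Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^{n_v}$. Suppose $E^+\subset E$ are compact and convex, and $E\not\subset E^++r$. I claim that
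$$\operatorname{vol}(E+\mathbb B)-\operatorname{vol}(E^++\mathbb B)\ge\kappa\, r^{(n_v+1)/2}\tag{5}$$
for a constant $\kappa>0$ that is uniform over $r\le r(\eta_0)$.

If $E^+$ is empty, the left side is at least $\operatorname{vol}\mathbb B$. Otherwise there are $v\in E$ and a Euclidean unit vector $e$ with $e\cdot v>r+\max_{\tilde v\in E^+}e\cdot\tilde v$. The cap
$$\{v+w:\ w\in\mathbb B,\ e\cdot w\ge1-r\}$$
lies in $E+\mathbb B$ and misses $E^++\mathbb B$. It contains a cone of height $\min\{r,1\}$ whose base has radius at least $\sqrt{\min\{r,1\}}$. This proves (5).

Now cover $\mathcal K$ by at most $Cr^{-n_k}$ closed subsets $Q$ of diameter at most $r$, using a single set if $n_k=0$. Let $E_Y(s,Q)$ be the convex hull of the promises $v$ with $(k,v)\in Y(s)$ for some $k\in Q$. Put
$$\Phi_\eta(Y)=\kappa^{-1}r^{-(n_v+1)/2}\sum_{s,Q}\operatorname{vol}\big(E_Y(s,Q)+\mathbb B\big).$$
This function is monotone and has the stated size. It has the stated form when $n_k=0$.

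If it falls by less than one, (5) gives $E_Y(s,Q)\subset E_{Y^+}(s,Q)+r$ for all $s$ and $Q$. Take $(k,v)\in Y(s)$ with $k\in Q$. Then $v$ is within $r$ of an average of promises generated from $Y$ at various points of $Q$. The actions and continuations that generate them satisfy the constraints at $k$ itself once $b$ is raised by $Lr$. This proves (4). □

Say that step $t$ *has accuracy $\eta$* if
$$X_t(b)\subset X^*(b+\eta)+\alpha\eta.\tag{6}$$
Later steps then have accuracy $\eta$ too. Step $0$ has accuracy $\eta_0$, because the constraints are vacuous at $b+\eta_0$ and so each set $X^*(b+\eta_0)(s)$ is non-empty. Define
$$n(b,\eta)=\big\lfloor\Phi_\eta(X^*(b+\eta))-\Phi_\eta(X^*(b))\big\rfloor .$$

**Lemma 4.** *If step $t$ has accuracy $\eta\le\eta_0$, then step $t+n(b,\eta)+m_0$ has accuracy $\eta/2$.*

*Proof.* Run an auxiliary iteration that starts from a true state space:
$$Y_0=X^*(b+\eta),\qquad Y_{i+1}=\mathbf B_{b+\eta/4}(Y_i).$$
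By monotonicity, $Y_1\subset Y_0$, the sequence decreases, and every $Y_i$ contains $X^*(b)$. Since $L\alpha\eta=\eta/4$, condition (6) and Lemma 1 give
$$X_{t+i}(b)\subset Y_i+\delta^i\alpha\eta\qquad\text{for all }i\ge0.\tag{7}$$

Write $n=n(b,\eta)$. The total fall of $\Phi_\eta$ along the sequence is less than $n+1$. Hence it falls by less than one between $Y_i$ and $Y_{i+1}$ for some $i\le n$. Apply Lemma 3 and then Lemma 2 to this $Y_i$. We have $r/(1-\delta)=\alpha\eta/4$ and $Lr\le L\alpha\eta/4=\eta/16$, so
$$Y_{n+m_0}\subset Y_i\subset X^*\Big(b+\frac\eta4+\frac\eta{16}+\frac\eta{16}\Big)+\frac{\alpha\eta}4 .$$
Combining this with (7) at index $n+m_0$ yields $X_{t+n+m_0}(b)\subset X^*(b+\eta/2)+\alpha\eta/2$. □

**Lemma 5.** *If step $t\le T$ has accuracy $\eta\le\eta_0$, then $P_T(b)\le P(b+\eta)+C\delta^{T-t}$.*

*Proof.* Let $\tau=\max\{\operatorname{diam}\mathcal U,\alpha\eta_0\}$. By (6), $Z_t(b)\subset Z^*(b+\eta)+(\alpha\eta,\tau)$. Repeated use of Lemma 1 and the fixed point property gives
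$$Z_T(b)\subset Z^*(b+\eta)+(\delta^{T-t}\alpha\eta,\ \delta^{T-t}\tau).$$
In the date-zero problem, replace each continuation by its counterpart. The constraints then hold at $b+\eta$, and $F$ falls by at most $L\tau\delta^{T-t}$. □

Set
$$\eta_j=2^{-j}\eta_0,\qquad t_j(b)=\sum_{i<j}\big(n(b,\eta_i)+m_0\big).$$
By Lemma 4, step $t_j(b)$ has accuracy $\eta_j$. Given $T$, let $J$ be the largest index with $t_J(b)\le T/2$. Lemma 5 gives
$$P_T(b)\le P(b+\eta_J)+C\delta^{T/2},\qquad J\le T/2<t_{J+1}(b).\tag{8}$$

*Proof of Theorem 1.* Lemma 3 gives $n(b,\eta)\le C\eta^{-(d+1)}$ for all $b$. Hence $t_{J+1}(b)\le C\eta_J^{-(d+1)}$. By (8), $\eta_J\le CT^{-1/(d+1)}$, and the result follows. □

*Proof of Theorem 2.* The function $P$ is non-decreasing and bounded above. By Lebesgue's theorem it has a finite derivative at almost every point where it is finite. At such a point,
$$P(b+\eta)-P(b)\le C_b\,\eta\qquad\text{for all }\eta>0.\tag{9}$$
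In view of (8), it remains to bound $\eta_J$.

(i) The function $b\mapsto\Phi(X^*(b))$ is also bounded and non-decreasing, so it too satisfies (9) almost everywhere. At such a point, $n(b,\eta)\le C_b\eta^{-d}$.

If $d>0$, then $T/2<t_{J+1}(b)\le C_b\eta_J^{-d}$, and so $\eta_J=O(T^{-1/d})$. If $d=0$, then $T/2<C_b(J+1)$, and $\eta_J$ decreases geometrically in $T$.

For the volume, (6) and Steiner's formula for convex sets give
$$\operatorname{vol}X_T(b)(s)\le\operatorname{vol}X^*(b+\eta_J)(s)+C\eta_J .$$
The monotone function $b\mapsto\operatorname{vol}X^*(b)(s)$ satisfies (9) almost everywhere, which proves the claim.

(ii) Let $I$ be a bounded interval in $[-\bar H,\infty)$. Any bounded, non-negative, non-decreasing function $\varphi$ satisfies $\int_I[\varphi(b+\eta)-\varphi(b)]\,db\le\eta\sup\varphi$. Therefore
$$\int_In(b,\eta)\,db\le C\eta^{-d}.$$

Suppose $d>0$. Then $\int_It_j\,db\le C\eta_j^{-d}$. The series $\sum_{j\ge1}j^{-2}\eta_j^d\,t_j(b)$ is integrable and hence finite almost everywhere. Where it is finite, (8) gives $T\le C_b(J+1)^2\eta_J^{-d}$. If $J\le d^{-1}\log_2T$, this yields $\eta_J=O((\log^2T/T)^{1/d})$. Otherwise $\eta_J\le\eta_0T^{-1/d}$ directly.

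Suppose $d=0$. Then $\int_It_j\,db\le Cj$, so $\sum_{i\ge1}i^{-2}2^{-i}t_{2^i}(b)$ is finite almost everywhere. Since $t_j$ increases with $j$, it follows that $t_j(b)\le C_b\,j\log^2(j+1)$. By (8), $J+1\ge c\,T/\log^2T$ for some $c>0$ and all $T\ge2$.

Countably many intervals cover $[-\bar H,\infty)$, which completes the proof. □

## C Proofs for Section 6

*Proof of Theorem 3.* Let $\|\cdot\|$ denote the Euclidean norm.

*Sites.* Take a countable list of *scales*, each a pair of positive numbers $(\eta_i,w_i)$, with $\sum_iw_i\le1$ and $4\sqrt{\eta_i}\le w_i$. They are chosen at the end. Put $g(\eta)=\eta$ for the primal iteration and $g(\eta)=2\sqrt\eta$ for the dual iteration.

Consider the cube $[0,1]^{n_k}\times[0,1]^{n_v-1}$, with points $(k,p)$. It has positive dimension because $d>0$. Cut disjoint slabs of widths $w_i$ along its first coordinate. Fill slab $i$ with disjoint open boxes of half-width $\eta_i$ in each $k$ coordinate and $g(\eta_i)$ in each $p$ coordinate. This can be done with
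$$m_i\ge c_0\,w_i\,\eta_i^{-d}\tag{10}$$
boxes, where $c_0>0$ depends only on the dimensions. Call their centers the *sites* of scale $i$, and number them $1,\dots,m_i$.

*Actions.* There is one action for each scale $i$, each site $(\hat k,p)$ of that scale other than the last, and each multiple $\theta\in[0,1]$ of $\eta=\eta_i$. Let $(k^+,p^+)$ be the next site, and put
$$\hat v=(\theta+2\eta-\|p\|^2,\ p),\qquad v^+=(\theta+2\eta-\|p^+\|^2,\ p^+).$$
The action is the vector $a=(\hat k,\hat v,k^+,v^+,\theta,\eta)$.

Let $\mathcal A=\mathcal A_0$ be the closure of this set. The added actions have $\eta=0$ and obey the same formulas. Their points $(\hat k,p)$ are limits of sites from ever finer scales, and so lie in none of the open boxes.

*Primitives.* Let $M=16n_v$ and write $\sigma=b-\theta$. Set $G^v=\hat v+\delta(v'-v^+)$ and $F=\theta+2\eta$. The constraints are
$$M|k'-k^+|\le\sigma,\qquad M|v'-v^+|\le\sigma,\qquad M|k-\hat k|\le\sigma,\tag{11}$$
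with the last omitted at date zero. Each is a finite system of affine inequalities of the form (2). Take $\mathcal K=[0,1]^{n_k}$ and $\mathcal U=\{0\}$. Take $\mathcal V$ to be a cube centered at zero that is large enough to contain all $\hat v$ and $v^+$ and to be invariant under $G^v$. Assumption 1 holds.

*Finite horizons.* Fix $b\in(0,1)$ and a scale $i$. Choose the multiple $\theta$ with $\theta\le b<\theta+\eta_i$. Use the corresponding actions at sites $1,2,\dots$ in turn, always setting $(k',v')=(k^+,v^+)$. This satisfies (11) until the sites run out. Therefore
$$P_T(b)\ge\theta+2\eta_i\ge b+\eta_i\qquad\text{whenever }T+2\le m_i.\tag{12}$$

*The infinite horizon.* Call an action *usable* if some $(k',v')\in X^*(b)$ satisfies its first two constraints in (11). Call it *tight* if $0\le\sigma<2\eta$. I claim that if an action is usable and tight, then so is some action at the next site.

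Let $a$ be usable and tight, with continuation $(k',v')$. Define the affine function
$$\lambda(v)=v_1+2p^+\cdot(v_2,\dots,v_{n_v})-\|p^+\|^2 .$$
Its Lipschitz constant is at most $2n_v=M/8$.

Since $X^*(b)$ is a fixed point, $v'$ is an average of promises generated at $k'$ by usable actions. For the primal iteration it is itself such a promise. Choose one of them, $\tilde v$, with $\lambda(\tilde v)\ge\lambda(v')$. Let its action have location $(\tilde k,\tilde p)$ and parameters $\tilde\theta$, $\tilde\eta$ and $\tilde\sigma\ge0$. By (11),
$$\theta+2\eta-\frac\sigma8\ \le\ \lambda(v')\ \le\ \lambda(\tilde v)\ \le\ \tilde\theta+2\tilde\eta-\|\tilde p-p^+\|^2+\frac{\tilde\sigma}8 .$$
Substituting $\theta=b-\sigma$ and $\tilde\theta=b-\tilde\sigma$, and using $\sigma<2\eta$, gives
$$\|\tilde p-p^+\|^2+\frac78\tilde\sigma\ \le\ \frac98\sigma-2\eta+2\tilde\eta\ <\ \frac\eta4+2\tilde\eta.\tag{13}$$

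In particular $\tilde\sigma\le3(\eta+\tilde\eta)$. By (11),
$$|\tilde k-k^+|\le(\sigma+\tilde\sigma)/M<\eta+\tilde\eta .$$
For the primal iteration, $\tilde v=v'$, and the same bound holds for $|\tilde p-p^+|$. For the dual iteration, (13) gives $|\tilde p-p^+|<2\sqrt\eta+2\sqrt{\tilde\eta}$. In both cases $|\tilde p-p^+|<g(\eta)+g(\tilde\eta)$.

If $\tilde\eta=0$, these inequalities place $(\tilde k,\tilde p)$ in the open box around $(k^+,p^+)$, which is impossible. If $\tilde\eta>0$, they show that the two boxes intersect. So the new action is at the next site, and $\tilde\eta=\eta$.

Now (13) gives $\tilde\sigma\le9\sigma/7<\sigma+\eta$. Since $\tilde\sigma-\sigma$ is a multiple of $\eta$, it follows that $\tilde\sigma\le\sigma$. The new action is tight, and the claim is proved.

The last site of a scale carries no action, so no usable action is tight. Every usable action therefore has $F=\theta+2\eta\le b$. Hence $P(b)\le b$.

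*Choice of scales.* Include the scales $\eta_i=2^{-i}$ and $w_i=1/(4i^2)$ for all large $i$. Their site counts are unbounded, so (12) and Proposition 1 give $P(b)=b$. The first of these scales with $c_0w_i2^{id}\ge T+2$ has $i=O(\log T)$ and $2^{id}=O(T\log^2T)$. Then (10) and (12) give (i).

Include also a second list with widths $w_i=2^{-i-1}$, $i\ge1$. Choose its $\eta_i$ so small that $4\sqrt{\eta_i}\le w_i$ and that $T_i=m_i-2$ satisfies $T_i\ge\max\{i,2\}$ and $\omega_{T_i}\le(c_0w_i/2)^{1/d}$. By (10),
$$\eta_i\ge\Big(\frac{c_0w_i}{2T_i}\Big)^{1/d}\ge\omega_{T_i}T_i^{-1/d}.$$
Then (12) gives (ii). The widths of the two lists sum to less than one. □

*Proof of Proposition 3.* Let $\mathcal S=\{1,2\}$, $\mathcal V=[0,1]^3$ and $\mathcal U=\{0\}$. Write
$$v'(2)=(\theta,e,c),\qquad 2v'(1)=(\theta^+,e^+,c^+).$$

After shock 2, set $H\equiv0$. There are six actions, with
$$G^v=\tfrac12(i+\theta,\ e,\ j+c)\quad\text{or}\quad G^v=\big(0,\ 1,\ \tfrac12(j+c)\big),\qquad i,j\in\{0,1\}.$$
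After shock 1 there is a single action, with $G^v=\tfrac12v'(2)$ and the constraints
$$8|\theta^+-\theta|\le b-\theta,\qquad8|e^+-e|\le b-\theta,\qquad8(c^+-c+e)\le b-\theta.$$
Date zero has the same constraints and the objective $F=\theta+2e$. Assumption 1 holds with $\delta=1/2$.

Define
$$\Gamma=\{(l2^{-m},2^{-m}):\ m\ge0,\ 0\le l<2^m\}\ \cup\ ([0,1]\times\{0\}),$$
with $l$ and $m$ integers. Follow a plan along repeated occurrences of shock 2. If an action of the second kind is first used after $m$ periods, the first two coordinates of the initial promise have the form $(l2^{-m},2^{-m})$. If none is ever used, the second coordinate is zero. Hence both $X^*(b)(2)$ and $2X^*(b)(1)$ lie in $\Gamma\times[0,1]$. Also, the six actions generate $\Gamma\times[0,1]$ from itself.

Suppose a plan has $F>b$, so that $0\le b-\theta<2e$. The constraints place $(\theta^+,e^+)$ within $e/4$ of $(\theta,e)$. Every other point of $\Gamma$ is at distance at least $e/2$. Thus $(\theta^+,e^+)=(\theta,e)$ and $c^+\le c-3e/4$. After shock 1, the triple $(\theta^+,e^+,c^+)$ is the new $v'(2)$, and the argument repeats. Eventually $c<0$, a contradiction. So $P(b)\le b$.

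Given $T$, choose $e=2^{-m}$ with $1/(2T+2)\le e\le1/(T+1)$, and a multiple $\theta$ of $e$ with $\theta\le b<\theta+e$. By induction on $t\le T$, the set $X_t(b)(2)$ contains $\Gamma\times[0,1]$, and $X_t(b)(1)$ contains $\tfrac12(\theta,e,c)$ whenever $te\le c\le1$. At date zero, take $v'(2)=(\theta,e,1)$ and $v'(1)=\tfrac12(\theta,e,1-e)$. This gives $P_T(b)\ge\theta+2e\ge b+e$. By Proposition 1, $P(b)=b$, and the bound follows. □

## D Proofs for Section 7

*Proof of Proposition 4.* Lemma 2 gives $Z_T(b-\varepsilon)\subset Z^*(b)+\varepsilon/L$. Replacing date-zero continuations by their counterparts moves the constraints and the objective by at most $\varepsilon$. This proves the lower bound. The upper bound is Proposition 1. A decreasing sequence of compact sets is either eventually empty or converges in the Hausdorff metric, so the hypothesis holds for large $T$. □

*Proof of Proposition 5.* Monotonicity and Lemma 1 give, by induction,
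$$Z_T(b)\subset\tilde Z_T\subset Z_T(b+\varepsilon)+\varepsilon/L .$$
The first claim follows by replacing date-zero continuations as above.

For the second, take $b$ at which both $P$ and $\Phi(X^*(\cdot))$ satisfy (9). Since $F$ is bounded, we may assume $\varepsilon\le\eta_0$. For $\eta\in[\varepsilon,\eta_0]$,
$$n(b+\varepsilon,\eta)\le\eta^{-(d+1)}\big[\Phi(X^*(b+2\eta))-\Phi(X^*(b))\big]\le C_b\eta^{-d}.$$
Let $J$ be the largest index with $\eta_J\ge\varepsilon$ and $t_J(b+\varepsilon)\le T/2$. Then either $\eta_J<2\varepsilon$ or $T/2<t_{J+1}(b+\varepsilon)\le C_b\eta_J^{-d}$. In both cases $\eta_J\le C_b(\varepsilon+T^{-1/d})$. Lemma 5 and (9) give
$$P_T(b+\varepsilon)\le P(b+2\eta_J)+C\delta^{T/2}\le P(b)+C_b\big(\varepsilon+T^{-1/d}\big),$$
and $1/d=2/(n_v-1)$. □
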